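# Lifted Inference with Many Features: The Cost of Dirichlet Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference is usually analyzed for a fixed set of features. Jha, Gogate, Meliou and Suciu state a stronger guarantee: if their rules R1–R5 evaluate a counting program, then the number of operations needed is polynomial in both the domain size $n$ and the number of features $k$. We show that this guarantee fails unless VP = VNP. It fails already for the features $A_i\wedge S_i(X)\wedge T(X,Y)$, with the two domain sizes chosen independently.

We then determine when it holds. We define *laminar* programs, which include all programs evaluated by R1–R5, and a syntactic width. Consider any class of laminar programs that has features of bounded size and is closed under deleting features. Either its width is bounded and $k\,n^{O(1)}$ operations suffice, or it is as hard as the permanent. For features of unbounded size, evaluating the programs of R1–R5 modulo a prime given in unary is PSPACE-complete.

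## 1 Introduction

A Markov logic network (MLN) [2] can be large because it has many objects or because it has many features. The second case is common, since MLN systems can expand one formula into a separately weighted feature for every word, topic or product [3]. The standard notion of tractability [4] covers only the first case. It fixes the features and asks for time polynomial in the domain size.

Jha et al. [1] address both cases. They compute generating functions by six rewriting rules, and classify the cost by the rules used. According to the second item of [1, Theorem 4.4], rules R1–R5, which include Dirichlet convolution (R4), give a cost polynomial in $n$ and $k$. Only the binomial rule R6 is said to lose the polynomial bound in $k$.

We show that, unless VP = VNP, the boundary lies elsewhere. Table 1 gives examples. Its fourth row can be read as "product $i$ is advertised, $X$ owns it, and $X$ posts on forum $Y$", with one weight per product.

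| Features, for $i=1,\dots,k$ | Rules | Bound stated in [1] | This paper |
|---|---|---|---|
| $A_i\wedge T(X,Y)$ | R1–R5 | polynomial | polynomial |
| $S_i(X)\wedge T(X,Y)$ | R1–R5 | polynomial | polynomial |
| $A_i\wedge S_i(X,Y)\wedge T(X,Y)$ | R1–R5 | polynomial | polynomial |
| $A_i\wedge S_i(X)\wedge T(X,Y)$ | R1–R5 | polynomial | **#P-hard** |
| $S_i(X)\wedge T(X)\wedge S'_i(Y)\wedge T'(Y)$ | needs R6 | pseudo-polynomial | **polynomial** |

Table 1: Complexity in $n$ and $k$ jointly.

Our main result (Theorem 4.9) says that the pattern in the fourth row is the only obstruction. It covers classes of laminar programs that have features of bounded size and are closed under deleting features. If unboundedly many sibling groups of features exhibit the pattern, the class computes the permanent. Otherwise a new algorithm uses a number of operations linear in $k$. Section 5 treats features of unbounded size.

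The closest lower bound we know is by Beame et al. [5], who prove that two-variable model counting is #P-complete when the sentence is part of the input. They encode an arbitrary Boolean formula in the sentence. Our hard programs repeat a single three-atom feature, which carries no information about the instance.

On the positive side, Zheng et al. [6] bound the exponent of $n$ for two-variable sentences by a width of the interaction matrix between cells (truth assignments to the unary atoms of one object). Their condition is sufficient, and their cost is measured in the number of cells, which can be exponential in $k$. Bui et al. [7] show that distinct weights on the groundings of a unary predicate can be tractable. Table 1 shows that one weight per object can also be hard.

We borrow the hierarchy condition on variables from probabilistic databases [8], and the classification of whole classes by a width from counting homomorphisms [9]. The reduction uses interpolation and an argument of Bläser and Jindal [10] about symmetric polynomials.

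## 2 Preliminaries

A *feature* is a conjunction or a disjunction of literals. It has no constants and no repeated predicate, and no atom repeats a variable. Nullary predicates take the place of ground atoms such as $R(a)$. The *size* of a feature is its number of atoms and variables.

Every variable has a *sort* $X$ with a finite domain $\Delta_X$. Variables in the same position of a predicate have the same sort. Different sorts may have different domain sizes, as in [1].

A *counting program* $P$ is a list of features $f$ with indeterminates $\alpha_f$, whose values we call *weights*. Its generating function is

$$F_P=\sum_\omega\prod_{f\in P}\alpha_f^{N(f,\omega)},$$

where $N(f,\omega)$ counts the groundings of $f$ that are true in the world $\omega$. At positive weights this is an MLN partition function. We write $\Phi_P$ for $F_P$ divided by the number of worlds. Thus $\Phi_P$ is an expectation over independent, uniformly random ground atoms. We use $0^0=1$ and $[n]=\{1,\dots,n\}$, and write $[z^t]g$ for a coefficient of $g$.

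We recall the first five rules of [1].

- **R1** merges identical features and multiplies their weights. It also merges variables that always occur together.
- **R2** evaluates a single ground literal to $1+\alpha$. Its other cases concern features produced by R6.
- **R3** multiplies the generating functions of programs with no common predicate.
- **R4** applies to $f=f_1\wedge f_2$ or $f=f_1\vee f_2$, where $f_1$ shares no variable or predicate with the rest of the program. Let $F_{f_1}=\sum_t c_t\alpha^t$, let $f_i$ have $D_i$ groundings, and let $P'$ have $f_2$ in place of $f$. Displaying only the weight of $f$, the two cases give
$$F_P(\alpha)=\sum_t c_tF_{P'}(\alpha^t),\qquad F_P(\alpha)=\sum_t c_t\,\alpha^{tD_2}F_{P'}(\alpha^{D_1-t}).\tag{1}$$
- **R5** applies when a sort $X$ occurs in every atom. Each feature must have just one variable of that sort, as the independence behind the rule requires. The rule deletes $X$ and raises the result to the power $|\Delta_X|$.

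A *convolution program* is a program that R1–R5 evaluate.

## 3 Problem Statement

Let $\mathcal C$ be a class of programs, taken up to renaming. The input is a program $P\in\mathcal C$ with $k$ features, a domain size at most $n$ for each sort (with $n\ge2$), and the weights. Following [1], $\mathcal C$ has a **polynomial expression** if $F_P$ can be computed with a number of arithmetic operations polynomial in $n$ and $k$.

Our algebraic lower bound allows non-uniform circuits with divisions and arbitrary complex constants. It rests on three known facts:

- Computing the permanent of a 0–1 matrix is #P-hard [11].
- The permanent has polynomial-size circuits over $\mathbb C$ if and only if VP = VNP over $\mathbb C$ [12].
- Divisions can be removed from a circuit computing a polynomial, at a cost polynomial in its size and degree [13].

Some assumption is unavoidable in this model. For features of bounded size, $F_P$ is a Boolean sum of a polynomial-size formula, so it lies in VNP.

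## 4 The Complexity of the Generating Function

### 4.1 Laminar Counting Programs

For a predicate $R$, let $\mathcal F(R)$ be the set of features containing $R$.

**Definition 4.1** *A program is **laminar** if:*

1. *No feature has two variables of the same sort, and the sorts can be arranged in a rooted forest so that the sorts of each atom form a possibly empty path starting at a root.*
2. *Any two sets $\mathcal F(R)$ are nested or disjoint.*
3. *Two features with more than one common predicate have the same connective, and give their common predicates the same signs.*

**Proposition 4.2** *Every convolution program is laminar, when its sorts are taken as fine as possible.*

*Proof.* A single ground literal is laminar. We check that each rule, run backwards, preserves laminarity.

R1 duplicates a feature, or replaces a sort by two consecutive sorts. R3 takes a disjoint union. R5 puts a new root above the forest. These steps preserve all three conditions.

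R4 places the forest of $f_1$ beside that of $P'$, and each new predicate has $\mathcal F(R)=\{f\}$. The connective of $f$ is that of $f_2$, unless $f_2$ is a single literal. In that case $f$ shares at most one predicate with any other feature. ∎

We call each set $B=\mathcal F(R)$ a *branch*. The branches form a forest under inclusion. A predicate $R$ is an *own* predicate of $B$ if $\mathcal F(R)\subseteq B$, and a *stem* predicate if $\mathcal F(R)\supsetneq B$. Every predicate of a feature in $B$ is of one of these two kinds.

**Definition 4.3** *A branch is **heavy** if it has own predicates $A,S$ and a stem predicate $T$ such that*

- *some sort $X$ occurs in $S$ and $T$ but not in $A$, and*
- *some sort $Y$ occurs in $T$ but not in $S$.*

*Otherwise it is **light**. The **width** of a laminar program is the largest number of heavy children of a branch.*

A disjunction with $D$ groundings and weight $\alpha\ne0$ can be replaced by the conjunction of its negated literals with weight $1/\alpha$. This divides $F_P$ by $\alpha^D$ and preserves laminarity and width. We therefore assume that all features are conjunctions until the proof of Theorem 4.9.

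The features of a branch $B$ share all its stem predicates and at least one own predicate. By condition 3, they have the form $f=C\wedge D_f$. Here $D_f$ consists of own literals, and the conjunction $C$, the *stem* of $B$, is the same for all $f\in B$.

### 4.2 Preliminaries and Operators

**Local counts.** Add a root $o$ above the forest of sorts. A predicate *sits* at the last sort of its path, or at $o$ if it is nullary. *Under $v$* means at $v$ or at a descendant of $v$. A *tuple of sort $v$* assigns constants to $v$ and its ancestors. The root $o$ has one tuple, the empty one.

For a conjunction $C$, let $\Sigma_C$ consist of $o$ and the sorts of $C$. Fix a world and a tuple $t$ of sort $v\in\Sigma_C$.

- $e_C(t)\in\{0,1\}$ indicates whether the literals of $C$ sitting at $v$ hold at $t$.
- For a child $x\in\Sigma_C$ of $v$, $K_{C,x}(t)$ counts the extensions of $t$ to the sorts of $C$ under $x$ that satisfy the literals of $C$ sitting under $x$.
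- $M_C(t)$ counts the extensions of $t$ to the sorts of $C$ not under $v$ that satisfy the literals of $C$ not sitting under $v$.

These are the *local counts* of $C$ at $t$. Put $N_C(t)=e_C(t)\prod_xK_{C,x}(t)$. Then $N(C,\omega)=\sum_tM_C(t)N_C(t)$, where $t$ ranges over the tuples of sort $v$. For $a\in\Delta_x$,

$$K_{C,x}(t)=\sum_{a'\in\Delta_x}N_C(ta'),\qquad M_C(ta)=M_C(t)\,e_C(t)\prod_{x'\ne x}K_{C,x'}(t).\tag{2}$$

**Reductions.** A family of polynomials *reduces* to a family $G$ if each member is a rational linear combination of polynomially many values of members of $G$ with polynomially bounded parameters. The evaluation points must be given by polynomial-size circuits in the inputs. On rational inputs, the points and coefficients must be computable in polynomial time.

Reductions compose, and they transfer both polynomial-size circuits and polynomial-time algorithms. Extracting coefficients with respect to a constant number of variables is a reduction, by interpolation. The next lemma is the argument of [10], stated for the power sums $p_t=\sum_i z_i^t$.

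**Lemma 4.4** *Let $\Gamma(z_1,\dots,z_k)$ be symmetric, of polynomially bounded degree $D$, and write $\Gamma=\tilde\Gamma(p_1,\dots,p_k)$. Then $\tilde\Gamma$ reduces to $\Gamma$.*

*Proof.* Given $p_1,\dots,p_k$, Newton's identities yield the monic polynomial $q$ of degree $k$ whose roots have these power sums. Let $q_0=\prod_{i\in[k]}(Z-i)$. By Lagrange inversion, $q_0+\delta(q-q_0)$ has the power series roots

$$z_i(\delta)=i+\sum_{t\ge1}\frac{\delta^t}{t}\,[\xi^{t-1}]\left(\frac{(q_0-q)(i+\xi)}{\prod_{l\ne i}(i-l+\xi)}\right)^{t}.$$

Their elementary symmetric functions are affine in $\delta$. Hence $\Gamma(z(\delta))$ is a polynomial in $\delta$ of degree at most $D$, and its value at $1$ is $\tilde\Gamma(p)$. Truncate each $z_i$ after $\delta^D$ and interpolate $\Gamma$ along the resulting curve. The sum of the coefficients of $\delta^0,\dots,\delta^D$ is $\tilde\Gamma(p)$. ∎

### 4.3 The Algorithm

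The algorithm replaces light branches by tables indexed by local counts, and runs a dynamic program on what remains. Recursive calls may have empty domains.

Let $B$ be a light branch with nonempty stem $C$. Its *anchor* is the deepest $v\in\Sigma_C$ such that all own predicates of $B$ sit under $v$. Its *residual program* is $\{D_f:f\in B\}$.

**Lemma 4.5** *Fix the ground atoms of the stem. The expectation of $\prod_{f\in B}\alpha_f^{N(f,\omega)}$ over the own atoms of $B$ is a product with one factor for each tuple $t$ of sort $v$. That factor is the value of $\Phi$ for the residual program, at domain sizes and weights determined by the local counts of $C$ at $t$.*

*Proof.* Call a child $x\in\Sigma_C$ of $v$ *mixed* if some own predicate sits under $x$. Let $x$ be mixed. By the choice of $v$, some own predicate does not contain $x$. Since $B$ is light, every own predicate under $x$ contains all sorts of every stem predicate under $x$.

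The part of $\Sigma_C$ under $x$ is therefore a path $x=x_1,\dots,x_l$, and all own predicates under $x$ sit under $x_l$. Exactly $K_{C,x}(t)$ extensions of $t$ along this path satisfy the stem literals sitting on it. Own atoms at or below the other extensions are irrelevant.

Give the residual program domain size $1$ at $v$ and its ancestors, and sizes $K_{C,x}(t),1,\dots,1$ along each mixed path. Keep the other sizes. The relevant own atoms extending $t$ form a uniformly random world $\omega_t$ of this program, and these worlds are independent for different $t$. Moreover,

$$N(f,\omega)=\sum_t\mu_f(t)\,N(D_f,\omega_t),\qquad \mu_f(t)=M_C(t)\,e_C(t)\prod_xK_{C,x}(t),$$

where the product is over the children $x\in\Sigma_C$ of $v$ that do not occur in $D_f$. The lemma follows, with weights $\alpha_f^{\mu_f(t)}$. ∎

**Lemma 4.6** *For fixed $s$ and $w$, laminar programs with features of size at most $s$ and width at most $w$ can be evaluated with $k\,n^{O(1)}$ operations.*

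*Proof.* We use induction on the largest number of atoms in a feature. By R3, assume there is one maximal branch. The *skeleton* consists of this branch and, recursively, the heavy children of skeleton branches. A chain of branches has length at most $s$, so the skeleton has bounded size. Only boundedly many predicates $R$ have $\mathcal F(R)$ in the skeleton. Call them skeleton predicates.

Let $B$ be a light child of a skeleton branch. (There is none when all features have one atom.) Its residual program is laminar and has fewer atoms per feature. Its width is at most $w$, because shortening a stem cannot make a branch heavy.

There are boundedly many local counts, each at most $n^s$. By induction, the factor in Lemma 4.5 can be tabulated for all their values with $|B|\,n^{O(1)}$ operations. The branches $B$ are disjoint, so the total cost is $k\,n^{O(1)}$.

Let $\mathcal S$ be the set of stems of these branches, together with the features that use only skeleton predicates. After merging identical features, $\mathcal S$ has bounded size. For each node $v$ of $\bigcup_{C\in\mathcal S}\Sigma_C$, multiply the tables anchored at $v$ into one table $\Psi_v(M,e,K)$. Its arguments are the local counts of all $C\in\mathcal S$ with $v\in\Sigma_C$. At $v=o$, also multiply by $\alpha_f^{N_f}$ for each feature $f$ that uses only skeleton predicates.

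Different branches $B$ have disjoint own predicates. So $\Phi_P$ is the expectation, over the skeleton atoms, of the product of these tables at all tuples.

For a tuple $t$ of sort $v$, let $Z_v(M;\xi)$ be the expectation of $\prod_C\xi_C^{N_C(t)}$ times the tables at $t$ and at all its extensions. In this definition the vector $(M_C(t))_C$ is set to $M$ and propagated downwards by (2). Once $e$ and $K$ at $t$ are prescribed, (2) gives the same vector $M_x$ at every tuple $ta$ with $a\in\Delta_x$. The subtrees at these tuples are independent, and their counts must add up to $K_x$. Thus

$$Z_v(M;\xi)=\mathbb E_e\sum_K\Psi_v(M,e,K)\prod_C\xi_C^{\,e_C\prod_xK_{C,x}}\ \prod_x[\zeta^{K_x}]\,Z_x(M_x;\zeta)^{|\Delta_x|}.$$

Here $\mathbb E_e$ averages over the boundedly many skeleton atoms at $t$. All vectors have bounded dimension and entries at most $n^s$. The recurrence therefore costs $n^{O(1)}$ operations, and $\Phi_P=Z_o(\mathbf1;\mathbf1)$. ∎

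### 4.4 The Lower Bound

Every class of unbounded width will give us a polynomial of the following form. Fix integers $a\ge0$ and $b,c\ge1$, and a rational $\lambda>0$. Let $\kappa$ be either $1$ or $1-2^{-u}$ for an integer $u\ge1$. Put $\sigma=2^{-c}$ and

$$\pi_l=2^{-a}\binom nl2^{-bl}(1-2^{-b})^{n-l}\quad(l\in[n]),\qquad\pi_0=1-\sum_{l\ge1}\pi_l.$$

Define

$$G_{m,n,k}(z)=\sum_{j\in\{0,\dots,n\}^m}\ \prod_{x=1}^m\pi_{j_x}\prod_{i=1}^k\Big(\lambda\kappa^{j_1+\dots+j_m}+\prod_{x=1}^m(1-\sigma+\sigma z_i^{j_x})\Big).\tag{3}$$

**Lemma 4.7** *Let $\mathcal C$ be a class of laminar programs that has features of bounded size, is closed under deleting features, and has unbounded width. For some choice of the constants, $G$ reduces to the generating functions of $\mathcal C$.*

*Proof.* In each heavy branch choose $A,S,T,X,Y$ as in Definition 4.3. Both $X$ and $Y$ lie on the path of $T$, and $S$ contains $X$ but not $Y$. So $Y$ is a descendant of $X$. Say that a predicate has *level* 0, 1 or 2 if it contains neither sort, only $X$, or both.

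If some feature of the branch has own predicates of both levels 0 and 1, call that feature the *petal* of the branch. Otherwise the petal consists of a feature $f$ containing $S$ and a feature $f'$ containing $A$.

Up to renaming, there are finitely many petals with the stem and $X,Y$ marked. Sibling branches have the same stem predicates and disjoint own predicates. By the pigeonhole principle and closure under deletion, there is one petal with the following property. For every $k$, $\mathcal C$ contains a program of $k$ copies of it that share exactly the stem predicates.

In this program put $|\Delta_X|=m$ and $|\Delta_Y|=n$, and give all other domains size 1. If a stem literal of level 0 fails, all counts are zero, and these worlds contribute a known constant to $\Phi$. Condition on the opposite event.

Let $j_x$ be the number of $y$ for which the stem holds at $(x,y)$. The $j_x$ are independent with law $\pi$, where $a$ and $b$ count the stem literals of levels 1 and 2. Given the stem atoms, the petals are independent. Let $\rho\in(0,1)$ be the probability that the own literals of level 0 in a petal hold. Let $\sigma$ be the corresponding probability for level 1 at a given $x$.

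*One feature.* Let $\tau$ be the probability that the own literals of level 2 hold at a given pair, and put $z=1-\tau+\tau\alpha$. The petal contributes

$$1-\rho+\rho\prod_x(1-\sigma+\sigma z^{j_x}).$$

*Two features.* Here $f$ has no own literal of level 0, and $f'$ has none of level 1. They share $u\ge1$ own literals, all of level 2. Put $\kappa=1-2^{-u}$.

Averaging over the unshared own atoms of level 2 replaces the weights of $f$ and $f'$ by invertible affine functions $\beta$ and $\beta'$ of them. Choose $\beta'=0$ and put $z=\kappa+(1-\kappa)\beta$. If the own literals of level 0 hold, each pair satisfying the stem contributes $\kappa$. Otherwise it contributes $z$ or $1$, according to whether the own literals of level 1 hold at $x$. The petal contributes

$$\rho\,\kappa^{j_1+\dots+j_m}+(1-\rho)\prod_x(1-\sigma+\sigma z^{j_x}).$$

In both cases we obtain the factor in (3), up to a nonzero constant. ∎

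The polynomial $G$ is symmetric in $z_1,\dots,z_k$, so no weight can stand for a particular matrix entry. We place the matrix in the power sums of the weights. The values $j_x$ will select its entries.

**Lemma 4.8** *For every choice of the constants, the permanent reduces to $G$.*

*Proof.* To compute a $d\times d$ permanent, take $n=13d^6+c$ and $k=6nd^3$. Put $\eta=\sigma/(1-\sigma)$.

*Step 1: separating the powers of $\lambda$.* Expanding the product over $i$ in (3) gives $G_{m,n,k}=\sum_{I\subseteq[k]}\lambda^{|I|}Y_I^m$. For $|I|=r$,

$$Y_I(z)=\pi_0+(1-\sigma)^{k-r}\sum_{l=1}^n\pi_l\kappa^{lr}\prod_{i\notin I}(1+\eta z_i^l).$$

The value $Y_I(0)$ depends only on $r$, and equals

$$y_r=\pi_0+(1-\sigma)^k\sum_{l=1}^n\pi_l\Big(\frac{\kappa^l}{1-\sigma}\Big)^r>0.\tag{4}$$

The numbers $y_0,\dots,y_k$ are distinct. If $\kappa=1$, they increase strictly. If $\kappa=1-2^{-u}$, consider the 2-adic valuation $v_2$. The $l$-th term of the sum in (4) has valuation $v_2(\pi_l)-r(ul-c)$, and $v_2(\pi_l)\ge v_2(\pi_n)$. For $r\ge1$, the term $l=n$ has strictly the least valuation, so the sum has valuation $v_2(\pi_n)-r(un-c)$. For $r=0$, its valuation is at least $v_2(\pi_n)$. Since $un>c$, the sums are distinct.

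Let $D=dkn$ and $E_{r,e}=\sum_{|I|=r}(Y_I-y_r)^e$. Since $E_{r,e}(\delta z)$ is divisible by $\delta^e$,

$$G_{m,n,k}(\delta z)\equiv\sum_{r=0}^k\sum_{e=0}^D\binom me y_r^{m-e}\,\lambda^rE_{r,e}(\delta z)\pmod{\delta^{D+1}}.$$

For $m=1,\dots,(k+1)(D+1)$, this is a confluent Vandermonde system with distinct nonzero nodes, so it is invertible. Solving it gives every $E_{r,e}(\delta z)$ modulo $\delta^{D+1}$. For $e\le d$ the truncation loses nothing, because $E_{r,e}$ has degree at most $D$.

A linear combination of $E_{r,0},\dots,E_{r,d}$ now gives

$$\Gamma_r(z)=\sum_{|I|=r}\Big(\frac{Y_I-\pi_0}{(1-\sigma)^{k-r}}\Big)^d=[\varepsilon^r]\sum_{j\in[n]^d}\ \prod_{x=1}^d\gamma_{j_x}\prod_{i=1}^k\big(\varepsilon+h_j(z_i)\big),$$

where $\gamma_l=\pi_l\kappa^{lr}>0$ and $h_j(z)=\prod_{x=1}^d(1+\eta z^{j_x})$. Thus $\Gamma_r$ reduces to $G$.

*Step 2: computing moments.* For $t\ge1$, define a power series in $\varepsilon$ by

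$$u_t(j)=[z^t]\log\frac{\varepsilon+h_j(z)}{1+\varepsilon}=[z^t]\log h_j+\varepsilon\,[z^t]\frac1{h_j}+O(\varepsilon^2).\tag{5}$$

As formal power series,

$$\prod_i\big(\varepsilon+h_j(z_i)\big)=(1+\varepsilon)^k\exp\Big(\sum_{t\ge1}u_t(j)\,p_t\Big).$$

Let $V,Q,W$ be linear forms in $u_1,\dots,u_{2n}$, with coefficients $V_t,Q_t,W_t$ independent of $j$ and $\varepsilon$. By Lemma 4.4, we may evaluate $\tilde\Gamma_r$ at

$$p_t=\xi_1V_t+\xi_2Q_t+\xi_3W_t\quad(t\le2n),\qquad p_t=0\quad(2n<t\le k).$$

For $t>k$, the power sum $p_t$ is a weighted homogeneous polynomial of weight $t$ in $p_1,\dots,p_k$. After the substitution, it has only monomials of degree greater than $k/(2n)=3d^3$ in $\xi$. Up to degree $3d^3$, the exponential therefore agrees with $\exp(\xi_1V+\xi_2Q+\xi_3W)$.

Extracting coefficients in $\xi$, we can compute

$$\langle g\rangle_r=[\varepsilon^r]\,(1+\varepsilon)^k\sum_{j\in[n]^d}g(V,Q,W)\prod_x\gamma_{j_x}$$

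for any given polynomial $g$ of degree at most $3d^3$.

*Step 3: choosing the forms.* Label the $d^2$ matrix positions by the integers

$$9d^6+i+(2d^2+1)i^2,\qquad i\in[d^2].$$

Let $E\subseteq[9d^6,13d^6]$ be the set of labels, and let $w_l$ be the matrix entry with label $l$. A sum of two labels, possibly equal, determines $i+i'$ and $i^2+i'^2$, and hence the pair. Such a sum exceeds every label and is smaller than every sum of three labels.

For $j\in[n]^d$, let $m_l$ count the $x$ with $j_x=l$. Then $[z^t]\log h_j$ is $\eta m_t$ plus a fixed linear combination of the $m_l$ with $l<t$. Inverting this triangular system gives, for each $l\in[n]$, a rational linear form in $u_1,\dots,u_n$ with value $m_l+O(\varepsilon)$. Using these forms and a new variable $\theta$, choose $V$ and $W$ with

$$V=\sum_{l\notin E}m_l+O(\varepsilon),\qquad W=\sum_{l\in E}m_l\log(1+\theta w_l/\gamma_l)+O(\varepsilon),$$

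where the logarithms are truncated after $\theta^d$. Finally let

$$Q=\eta^{-2}\sum_{\{l,l'\}}u_{l+l'},$$

summed over the pairs of positions that lie in different rows and different columns.

Suppose $j\in E^d$, and let $l\ne l'$ be labels. The properties of $E$ give $[z^{l+l'}]\log h_j=0$ and $[z^{l+l'}](1/h_j)=\eta^2m_lm_{l'}$. By (5),

$$Q=\varepsilon\,q(j)+O(\varepsilon^2),$$

where $q(j)$ counts the pairs $x<x'$ for which $j_x$ and $j_{x'}$ lie in different rows and different columns.

For $0\le r\le\binom d2$, take

$$g=\prod_{i=1}^d(1-V/i)^{r+1}\cdot Q^r\cdot\sum_{i=0}^d\frac{W^i}{i!}.$$

Its degree is at most $3d^3$.

If $j\notin E^d$, the first factor is $O(\varepsilon^{r+1})$, so $j$ contributes nothing to $\langle g\rangle_r$. If $j\in E^d$, the first factor is $1+O(\varepsilon)$ and the second is $\varepsilon^rq(j)^r+O(\varepsilon^{r+1})$. The coefficient of $\theta^d$ in the third is $\prod_x(w_{j_x}/\gamma_{j_x})+O(\varepsilon)$. Therefore

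$$[\theta^d]\langle g\rangle_r=\sum_{j\in E^d}q(j)^r\prod_xw_{j_x}.$$

Since $q(j)\in\{0,\dots,\binom d2\}$, a Vandermonde system isolates the terms with $q(j)=\binom d2$. These $j$ are the orderings of the positions of a permutation matrix. Their terms add up to $d!$ times the permanent. ∎

We can now state the main result.

**Theorem 4.9** *Let $\mathcal C$ be a class of laminar programs, for instance of convolution programs, that has features of bounded size and is closed under deleting features.*

- *If $\mathcal C$ has bounded width, it has a **polynomial expression**. At nonzero weights, $F_P$ can be computed with $k\,n^{O(1)}$ operations, and in polynomial time if the weights are rational.*
- *Otherwise $\mathcal C$ has **no polynomial expression** unless VP = VNP over $\mathbb C$. Exact evaluation is #P-hard under Turing reductions, even with domain sizes in unary and rational weights in $[1/2,2]$.*

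*Proof.* The first item is Lemma 4.6. Its intermediate values are polynomials in the weights, of polynomial degree and with dyadic coefficients of polynomial length. They therefore have polynomial bit length at rational weights.

For conjunctive programs, the second item follows from Lemmas 4.7 and 4.8 and the facts in Section 3. To restrict the weights, take the line through the all-ones point and a queried point. Interpolate $F_P$ on this line from points close to the all-ones point.

For disjunctive features, use the replacement in Section 4.1. Taking reciprocals preserves $[1/2,2]$, and the divisions can be removed from a circuit by [13]. ∎

### 4.5 Examples

Let $H_k=\{A_i\wedge S_i(X)\wedge T(X,Y):i\in[k]\}$. Rule R4 removes the atoms $A_i$, and R5 removes $X$. Then R4 removes the atoms $S_i$, R1 merges the copies of $T$, and R5 and R2 finish. So $H_k$ is a convolution program. With $|\Delta_X|=m$ and $|\Delta_Y|=n$,

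$$F_{H_k}=\sum_{a\in\{0,1\}^k}\Bigg(\sum_{l=0}^n\binom nl\prod_{i=1}^k\big(1+\alpha_i^{a_il}\big)\Bigg)^{m}.$$

For $k\ge2$, every feature is a heavy branch, so the width is $k$.

**Corollary 4.10** *The class $\{H_k\}$ has no polynomial expression unless VP = VNP over $\mathbb C$. Under the assumption VP ≠ VNP, the second item of [1, Theorem 4.4] is therefore false.*

The analysis in [1] charges a convolution for one pass over the coefficients in its indeterminate. In $H_k$, however, $k$ convolutions act on different indeterminates of the same power. A direct evaluation needs its joint coefficients, and there are exponentially many of them.

More generally, take any feature that satisfies condition 1 of Definition 4.1, and mark some of its predicates. Form $k$ copies, each with fresh marked predicates and its own weight. These programs are laminar. For $k\ge2$, the width is $k$ if marked $A,S$ and an unmarked $T$ satisfy Definition 4.3, and it is $0$ otherwise. This gives the last column of Table 1.

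## 5 Features of Unbounded Size

Without a bound on arity, R4 and R5 can alternate many times. We use this to simulate quantifiers. Nested function calls lead to PSPACE-hardness for probabilistic programs in a similar way [14]. Here we have only averaging and powering, so we work modulo a prime.

**Theorem 5.1** *Given a convolution program, integer weights, and positive domain sizes and a prime $p$ in unary, deciding whether $F_P\equiv0\pmod p$ is PSPACE-complete. Hardness holds even for conjunctions of at most three atoms, of unbounded arity.*

*Proof. Membership.* Each rule shrinks or splits the program. So a derivation has polynomial size and can be found in polynomial space. We evaluate it recursively in $\mathbb F_p$, and only R4 needs comment.

In (1), the factor multiplying $c_t$ depends only on whether $t=0$ and on $t\bmod(p-1)$. Such functions of $t$ are spanned by the $p$ functions $t\mapsto b^t$ with $b\in\mathbb F_p$. Hence $F_P=\sum_b\lambda_bF_{f_1}(b)$, where the $\lambda_b$ are computed from at most $p$ values of $F_{P'}$. Each level of the recursion uses polynomial space.

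*Hardness.* We reduce from the PSPACE-complete problem of deciding the truth of $Q_1x_1\cdots Q_rx_r\,\varphi$, with $\varphi$ in 3-DNF [15].

Number the literals $1,\dots,2r$. Let $L=(2r)^4+1$ and $e(\ell)=1+\ell L+\ell^2L^2+\ell^3L^3$, and extend $e$ additively to sets. The digits of $e(\Lambda)$ in base $L$ are the size and the first three power sums of $\Lambda$. So $e(\Lambda)=e(C)$ and $|C|\le3$ imply $\Lambda=C$.

Let $t=3e([2r])$, and let $R$ be $r+1$ plus the number of terms of $\varphi$. Choose a polynomially bounded prime $p>Rt+1$ and a primitive root $g$ modulo $p$.

We build the program by running the rules backwards, and track $\Phi\in\mathbb F_p$. There are two operations.

- A *lift by $b$* adds a variable with domain size $b$ to every atom. It replaces $\Phi$ by $\Phi^b$ (R5).
- An *extension of $f$ with weight $\beta$* adds a feature $A\wedge f$ of weight $\beta$, where $A$ is fresh and nullary. It replaces $\Phi(\alpha_f)$ by $\frac12\Phi(\alpha_f)+\frac12\Phi(\beta\alpha_f)$ (R1 and R4). With two fresh atoms, the coefficients are $\frac34$ and $\frac14$.

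Start with one nullary feature $T$ of weight $\gamma$, and lift by $p-1$. Now $\Phi$ is $0$ if $\gamma=-1$ and is $1$ otherwise. The value at $\gamma=0$ is $1$, and both operations preserve this.

Extending $T$ with weight $0$ therefore multiplies $1-\Phi$ by $\frac12$ or $\frac34$. With fewer than $p$ extensions of each kind, we can multiply $1-\Phi$ by any $2^a3^b$ with $a,b\in\mathbb Z$. Call this a *shift*.

Set $\gamma=-g^{-t}$. For each $i$, extend $T$ with weight $g^{e(\neg x_i)}$, and call the new feature $f_i$. For each term $C$ of $\varphi$, and also for $C=\emptyset$, extend $T$ with weight $g^{t-e(C)}$. We represent a truth assignment by giving each $f_i$ the weight $g^{e(\ell_i)}$, where $\ell_i$ is the true literal of $x_i$.

Under an assignment, $\Phi=1-2^{-R}h$, where $h$ counts the subsets of these $R$ exponents with sum $t$. There is no wraparound, because all sums are below $p-1$. By the choice of $t$, such a subset contains exactly one exponent $t-e(C)$. Its other members are then exactly the literals of $C$. So $h$ is one more than the number of satisfied terms.

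Shift by $2^R$ and lift by $p-1$. Now $\Phi$ is the truth value of $\varphi$.

For $i=r,\dots,1$, extend $f_i$ with weight $g^{e(x_i)-e(\neg x_i)}$. With $f_i$ at its original weight, $\Phi$ becomes the average of the truth values for the two settings of $x_i$. It is $0$, $\frac12$ or $1$.

- If $Q_i=\exists$, lift by $p-1$. The three values become $0,1,1$.
- If $Q_i=\forall$, shift by $\frac43$, lift by $2$, and shift by $\frac98$:
$$\left(0,\tfrac12,1\right)\mapsto\left(-\tfrac13,\tfrac13,1\right)\mapsto\left(\tfrac19,\tfrac19,1\right)\mapsto(0,0,1).$$

The final program has polynomial size and at most three atoms per feature, and $\Phi$ is the truth value of the quantified formula. Since $F_P$ is $\Phi$ times a power of $2$, it vanishes modulo $p$ exactly when the formula is false. As PSPACE is closed under complement, the theorem follows. ∎

## 6 Conclusion and Future Work

Avoiding the binomial rule does not ensure a polynomial expression, unless VP = VNP. For laminar classes with features of bounded size that are closed under deletion, the deciding quantity is the number of heavy sibling branches. It can be read off the features before any inference is done.

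Three questions remain open. First, rule R6 also evaluates programs that are not laminar, such as $k$ copies of $S_i(X)\wedge T(X,Y)\wedge U(Y,Z)$, and our dichotomy does not cover them. Second, our reduction varies the domain sizes independently, and we have not treated the case where all are equal. Third, our lower bounds concern exact evaluation, and we do not know whether $F_{H_k}$ can be approximated efficiently at positive weights.
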